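\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\title{Subset Selection in Polynomial Time up to Its Recovery Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{{\mathbb R}}
\newcommand{\rE}{{\mathbf E}}
\newcommand{\supp}{{\mathrm{supp}}}
\newcommand{\RSS}{{\mathrm{RSS}}}
\newcommand{\sw}{{\mathrm{sw}}}
\newcommand{\tr}{{\mathrm{tr}\,}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\bF}{{\bar F}}
\newcommand{\tM}{{\widetilde M}}
\newcommand{\tW}{{\widetilde W}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}

\begin{document}
\maketitle

\begin{abstract}
Under sparse eigenvalue conditions, multi-stage convex relaxation recovers the support of a regression vector
at a signal strength within a constant factor of what exhaustive subset selection needs.
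This paper removes the factor. For every fixed $\gamma>0$, we give a polynomial-time procedure that computes the best subset,
and recovers the support, whenever the noise is a factor $1+\gamma$ below the level at which subset selection itself starts to fail.
The guarantee holds separately for each design and each coefficient vector, and only the Gaussian noise is random.
It covers any bounded sparse condition number at order $p^{1-o(1)}$, and small constant restricted isometry at any polynomial order.
The range of noise levels is optimal: at $1+\gamma$ times the critical level, computing the best subset is NP-hard,
even for nearly orthogonal designs.
\end{abstract}

\section{Introduction}

Let $X$ be a fixed $n\times p$ matrix, and suppose that we observe
\begin{equation}
y=X\bar w+\epsilon , \label{eq:model}
\end{equation}
where $\epsilon$ is noise of level $\sigma$. The goal of feature selection is to find the set $\bF=\supp(\bar w)$.
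We write $k=|\bF|=\|\bar w\|_0$. The classical method is subset selection,
\begin{equation}
\hat w_{L_0}\in\arg\min\{\|y-Xw\|_2^2:\ \|w\|_0\le k\} . \label{eq:L0}
\end{equation}
This problem is NP-hard \cite{Nat95}. Much of the literature on sparse regression asks how much of the
statistical power of (\ref{eq:L0}) an efficient method can retain.

Under sparse eigenvalue or restricted isometry (RIP) conditions, Lasso followed by thresholding can lose a factor $\sqrt k$ in signal strength.
T.~Zhang \cite{Zhang13} proved that $O(\ln k)$ stages of reweighted Lasso reduce the loss to a constant.
Guarantees of the same order are known for MC+ \cite{CHZhang10}, forward-backward selection \cite{FoBa},
and other nonconvex methods \cite{WLZ14}.
The splicing algorithm \cite{Zhu20} finds the best subset under a stronger signal condition.
Guo, Zhu and Fan \cite{GZF20} obtain a superset of $\bF$ efficiently and then search it exhaustively.
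Each of these results assumes a signal well above the threshold of (\ref{eq:L0}).
The loss is real: Section~\ref{sec:examples} gives designs on which multi-stage convex relaxation loses
the square root of the condition number, however it is tuned.
Gao and Aragam \cite{GA25} give a computational lower bound, for variable selection, that involves the restricted eigenvalue.

Efficient procedures with sharp constants are known in special models. These include orthogonal designs \cite{BNST18},
designs with independent Gaussian entries \cite{NT20,RTZ25}, and random supports combined with a sparse Gram matrix \cite{JJ12,JZZ14}.
Random supports also make prediction easier \cite{CMS25}.
All of these models exclude the situation that motivated \cite{Zhang13}, in which the signal is aligned with the design
and many small correlations add up to a large bias.

This paper shows that no loss is necessary in that situation either.
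For a given pair $(X,\bar w)$, let $\sigma_*$ be the noise level at which subset selection stops recovering $\bF$.
Under the design conditions of Section~\ref{sec:theory}, we compute $\hat w_{L_0}$ in polynomial time for all $\sigma<\sigma_*/(1+\gamma)$.
The location, signs and sizes of the nonzero coefficients are arbitrary, and the Gram matrix need not be sparse.
We also prove that the task becomes NP-hard if $\sigma$ may be as large as $(1+\gamma)\sigma_*$.
In this sense the computational and statistical thresholds of subset selection coincide.

\section{Multi-Stage Convex Relaxation with Local Repair}
\label{sec:alg}

Put $Z=X/\sqrt n$ and $A=Z^\top Z$. We divide $y$ by $\sigma$ and multiply coefficients by $\sqrt n/\sigma$,
so that $y=Z\bar w+\xi$ with noise level one. The procedure is given $\sigma$ and $k$.
Let $\RSS(F)$ be the residual sum of squares of the least squares fit on a set $F$, and define
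\[
\Phi(F)=\RSS(F)+\Lambda\,(|F|-k)_+ .
\]
As in \cite{Zhang13}, each stage solves a Lasso problem in which the currently selected set $S$ is not penalized:
\begin{equation}
\hat w(S)=\arg\min_w\ \tfrac12\|y-Zw\|_2^2+\lambda\|w_{S^c}\|_1 . \label{eq:lasso}
\end{equation}
We take $\lambda$ far below the usual value $\sqrt{2\ln p}$.
The bias is then small, but thresholding $\hat w(S)$ makes many errors that are due to noise. A local search repairs them.

The search uses the sweep operator of regression computations \cite{Good79}.
For a symmetric matrix $H$ and an index set $T$ with complement $U$, it is
\[
\sw_T(H)=\begin{pmatrix}-H_{TT}^{-1}&H_{TT}^{-1}H_{TU}\\ H_{UT}H_{TT}^{-1}&H_{UU}-H_{UT}H_{TT}^{-1}H_{TU}\end{pmatrix}.
\]
Let $M(F)=\sw_F(A)$. Its off-diagonal entries measure how additions to $F$ and deletions from $F$ interact.

Given a starting set $S_0$, put $\tM=M(S_0)$ and $\ell=\ln^2p$. Call $i\ne j$ {\em linked} if $|\tM_{ij}|>\ell^{-2}$.
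Let $\tW$ be $\tM$ with its diagonal and its linked entries replaced by zero.
A set $D$ of changes to $S_0$ is {\em admissible} if the links inside $D$ form connected components with at most $r$ elements. Its potential is
\[
\Psi(D)=p+\tr\big(\cosh(\ell\,\tW_{DD})-I\big).
\]
Keeping $\Psi$ small prevents the search from making a large group of wrong changes that support one another.
Figure~\ref{fig:alg} gives the procedure.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.95\linewidth}
Set $S=\emptyset$. Repeat $\lfloor\log_2k\rfloor+1$ times:
\begin{itemize}
\item Compute $\hat w(S)$, and let $S_0=\{j:|\hat w_j(S)|>\theta\}$.
\item Replace $S$ by $\mathrm{Repair}(S_0)$.
\end{itemize}
$\mathrm{Repair}(S_0)$: Set $D=\emptyset$. Repeat at most $p^3$ times:
\begin{itemize}
\item List the admissible sets $D'$ with $|D'\sd D|\le m$ whose gain
$g(D')=\Phi(S_0\sd D)-\Phi(S_0\sd D')$ is at least $1/p$. Stop if there is none.
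\item Replace $D$ by a listed set that minimizes $(\Psi(D')-\Psi(D))_+/g(D')$.
\end{itemize}
Return $S_0\sd D$. (If $A_{S_0S_0}$ is singular, return $S_0$.)
\end{minipage}}
\caption{Multi-stage convex relaxation with local repair}
\label{fig:alg}
\end{figure}

The integers $r,m$ are constants, and $\lambda^2,\theta^2,\Lambda$ are constant multiples of $\ln p$. They are fixed in Section~\ref{sec:proof}.
We use real arithmetic, and regard convex quadratic programs and the matrix function in $\Psi$ as evaluated exactly.
The running time is then polynomial in $n$ and $p$, with an exponent that does not depend on $k$.

When $p$ is an arbitrary power of $n$ we use a variant, which has a parameter $\vartheta\in(0,1]$.
Let $\nu=\sqrt{2\ln p}$ and $\varepsilon=\vartheta/20$. Let $\psi$ be the firm thresholding function \cite{GB97} with
$\psi(x)=0$ for $|x|\le(1-3\varepsilon)\nu$, with $\psi(x)=x$ for $|x|\ge(1-2\varepsilon)\nu$, and linear in between.
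Start from $w=\hat w(\emptyset)$ with $\lambda=4\nu$, apply
\begin{equation}
w\leftarrow\psi\big(w+Z^\top(y-Zw)\big) \label{eq:firm}
\end{equation}
$\lceil\ln p\rceil$ times, and return $\mathrm{Repair}(\supp(w))$.

\section{Theoretical Analysis}
\label{sec:theory}

The results are stated in the original units of (\ref{eq:model}).

\begin{assumption}\label{as:noise}
$X$ and $\bar w$ are deterministic, $1\le k\le p/2$, and $\epsilon\sim N(0,\sigma^2I)$.
\end{assumption}

\begin{definition}
Let $\rho_-(K)$ and $\rho_+(K)$ be the minimum and maximum of $\|Xw\|_2^2/n$ over unit vectors with $\|w\|_0\le K$.
We allow $K>p$, in which case these are the extreme eigenvalues of $A$.
\end{definition}

\begin{definition}
Let $\tilde w$ be the least squares estimator supported on $\bF$.
Let $\pi(\sigma)$ be the probability that $\tilde w$ solves (\ref{eq:L0}) at noise level $\sigma$.
The critical noise level of $(X,\bar w)$ is $\sigma_*=\sup\{\sigma:\pi(\sigma)\ge1/2\}$.
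\end{definition}

For comparison, Theorem~1 of \cite{Zhang13} gives recovery with probability $1-\eta$ when
\[
\min_{j\in\bF}|\bar w_j|>\frac{126\,\sigma}{\rho_-(1.5k+s)}\sqrt{\frac{2\rho_+(1)\ln(2p/\eta)}{n}},
\]
under a sparse eigenvalue condition involving $s\ge1.5k$.
Improving the number $126$ would not reach $\sigma_*$, which depends on all the coefficients and on their position in the design.
Our main result replaces the condition on the smallest coefficient by the success of subset selection itself.

\begin{theorem}\label{thm:main}
For every $\kappa\ge1$ and $\gamma\in(0,1]$ there are $c,C_0,p_0>0$, and parameters for Figure~\ref{fig:alg}, with the following property.
Let Assumption~\ref{as:noise} hold with $p\ge p_0$, and suppose that
\[
\kappa^{-1}\le\rho_-(K)\le\rho_+(K)\le\kappa,\qquad K=\lceil C_0k+p^{1-c}\rceil .
\]
If
\begin{equation}
\pi(\sigma')\ge p^{-c}\quad\text{for some }\sigma'\ge(1+\gamma)\sigma , \label{eq:promise}
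\end{equation}
then with probability at least $1-p^{-c}$, the unique solution of (\ref{eq:L0}) is $\tilde w$ and the procedure returns $\bF$.
\end{theorem}

The design condition holds for every matrix whose Gram matrix $A$ has eigenvalues in $[\kappa^{-1},\kappa]$, with any $k\le p/2$.
It also allows $p\gg n$. For example, Gaussian rows with any well-conditioned covariance satisfy it once $n$ is a large multiple of $K\ln p$.
Under RIP, the order $p^{1-c}$ can be lowered to any power of $p$.

\begin{theorem}\label{thm:rip}
For every $\vartheta,\gamma\in(0,1]$ there are $c,C_0,p_0>0$ such that the conclusion of Theorem~\ref{thm:main}
holds for the variant (\ref{eq:firm}), when the design condition is replaced by
\[
1-\delta\le\rho_-(K)\le\rho_+(K)\le1+\delta,\qquad K=\lceil C_0k+p^{\vartheta}\rceil,\qquad \delta=\vartheta^2/4000 .
\]
\end{theorem}

Here $\delta$ does not depend on $\gamma$. The effect of the correlations on $\sigma_*$ may therefore be much larger than the permitted loss.

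Condition (\ref{eq:promise}) holds whenever $\sigma<\sigma_*/(1+\gamma)$.
The theorems also imply $\pi(\sigma)<p^{-c}$ for $\sigma>(1+\gamma)\sigma_*$, since otherwise $\pi(\sigma/(1+\gamma))\ge1/2$.
Thus subset selection has a sharp threshold for each pair $(X,\bar w)$, and our procedure attains it.
The next result shows that no efficient method computes the best subset much beyond this point.

\begin{theorem}\label{thm:hard}
Fix $\kappa>1$ and $\gamma>0$. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no randomized polynomial-time algorithm solves (\ref{eq:L0})
with probability at least $2/3$ on all instances of Assumption~\ref{as:noise} that have
$n=p$, $\kappa^{-1}\le\rho_-(p)\le\rho_+(p)\le\kappa$ and $\sigma\le(1+\gamma)\sigma_*$.
\end{theorem}

The comparison with (\ref{eq:L0}) covers other global optimization methods.
If $\bF$ minimizes an information criterion $\RSS(F)+\mathrm{pen}(|F|)$, then $\tilde w$ solves (\ref{eq:L0}).
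When $k$ is unknown, we can run the procedure for each model size and apply the criterion to the outputs.
Under (\ref{eq:promise}), this recovers $\bF$ whenever exhaustive minimization of the criterion does, apart from an event of probability $p^{-c}$.
Likewise, $\tilde w$ solves (\ref{eq:L0}) if it is a global minimizer for the capped-$L_1$, SCAD or MC+ penalty
and its nonzero entries lie in the flat part of the penalty.

The closest earlier method is graphlet screening \cite{JZZ14}, which also splits the problem into components of bounded size.
There the splitting comes from the random support and the sparse Gram matrix. Here it has to come from the noise alone.
The question of whether stable instances of hard problems are easy was posed by Bilu and Linial \cite{BL12}.
Theorems~\ref{thm:main} and~\ref{thm:rip} answer a statistical version of it, with a stability factor arbitrarily close to one.

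\section{Two Examples}
\label{sec:examples}

We return to the units of Section~\ref{sec:alg}, with $\nu=\sqrt{2\ln p}$. In both examples $Z=A^{1/2}$,
and statements about the noise hold with probability tending to one.

The first example shows the loss of the procedure in \cite{Zhang13}.
Fix $\rho\in(0,1)$, let $k=p^{o(1)}$, and take $A=(I-(1-\rho){\bf 11}^\top/k)\oplus I$ and $\bar w=(b\nu{\bf 1},0)$.
The nonzero entries of $\tilde w$ are $(b+o(1))\nu$.
Dropping $t$ true variables raises $\RSS$ by at least $t(\rho b^2-o(1))\nu^2$, and adding $t$ others lowers it by at most $t\nu^2$.
So subset selection succeeds for $b>\rho^{-1/2}$.
If $b<\rho^{-1}$, the largest entry of $|Z^\top y|$ belongs to a null variable, which is orthogonal to all other columns.
When $\lambda$ is below that entry, every stage selects this variable. Otherwise every stage returns zero.

The second example proves Theorem~\ref{thm:hard}. Let $H$ be the adjacency matrix of a cubic graph on $k$ vertices.
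Let $1/\delta$ be a large fixed integer, and take
\[
p=k^{1/\delta^2},\qquad A=(I+\delta H)\oplus I,\qquad \bar w=\frac{\sqrt{1+\delta}}{1+3\delta}\,(\nu{\bf 1},0).
\]
The eigenvalues of $A$ lie in $[1-3\delta,1+3\delta]$. With $z=Z^\top y$ we have $\RSS(F)=\|y\|_2^2-z_F^\top A_{FF}^{-1}z_F$.
The first block of $z$ is $\sqrt{1+\delta}\,\nu{\bf 1}$ plus a vector of norm $O(\sqrt k)$.
The $k$ largest squares among the other entries are all $(1+O(\delta^2))\nu^2$.
Suppose that $F$ consists of a vertex set $T$ spanning $e(T)$ edges, together with the best $k-|T|$ null variables.
Expanding the inverse gives, uniformly in $T$,
\[
z_F^\top A_{FF}^{-1}z_F=\nu^2\big[k+\delta(|T|-2e(T))+O(\delta^2k)\big].
\]
The maximum of $|T|-2e(T)$ is the independence number $\alpha\ge k/4$.
Take the set $T$ of a best subset and delete one endpoint of each of its edges.
This leaves an independent set of size $(1-O(\delta))\alpha$.
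For small $\delta$, finding such a set in cubic graphs is NP-hard \cite{AK00}.
Rounding the data to polynomially many bits does not affect these estimates.

It remains to bound $\sigma_*$. At a noise level $\sigma'\le1$, the nonzero entries of $\tilde w$ are at least $(1-O(\delta))\nu$,
because $\sqrt{2\ln k}=\delta\nu$. Each dropped variable therefore costs at least $(1-O(\delta))\nu^2$,
and each added variable gains at most $\sigma'^2\nu^2$. Hence $\sigma_*\ge1-O(\delta)\ge1/(1+\gamma)$ for small $\delta$, which completes the proof.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:rip}}
\label{sec:proof}

We follow \cite{Zhang13} in comparing with $\tilde w$ and in showing that the set of wrongly classified variables shrinks at each stage.
The errors of $S_0$ are of two kinds. One part is inherited from the previous stage, and is small because $\lambda$ is small.
The other part is caused by the noise. It may be large, but it behaves like a random set of density $p^{-a}$,
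and so it splits into nearly independent blocks of bounded size.

The difficulty is that these blocks can have aligned signs. Together they can make a fixed set of correctly classified variables look wrong,
and unrestricted local search might then be trapped.
Lemma~\ref{lem:thin} bounds the interaction of the random set with {\em every} other set.
Lemma~\ref{lem:move} uses this bound to find an improving move that hardly changes $\Psi$.

Several ingredients have well-known origins. Lemma~\ref{lem:thin} is related to random restrictions of operators \cite{BT87},
and its proof uses Maurey's sampling method, as in \cite{RV08}.
Summing balanced exchanges over a decomposition comes from the analysis of local search \cite{CKM19}.
The matrix hyperbolic cosine is used as a greedy potential in \cite{Zou12}.

\subsection{Auxiliary lemmas}

We use the units of Section~\ref{sec:alg}. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.
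We assume $\kappa^{-1}\le\rho_-(K)\le\rho_+(K)\le\kappa$ and $K\ge C_0k$, with $C_0$ and $p$ sufficiently large. For Theorem~\ref{thm:rip}, take $\kappa=2$.
Constants $C$ depend only on $\kappa$, $\gamma$ and the exponent $a$ introduced before Lemma~\ref{lem:thin}.
An event is {\em likely} if it fails with probability at most $p^{-c'}$, for a constant $c'>0$ that does not depend on $c$.
The constant $c$ is chosen last.

We often use the following {\em block rule}. Setting to zero a family of submatrices with disjoint row sets and disjoint column sets
at most doubles the operator norm. This holds because the removed part is block diagonal.

Let $\xi_\perp$ be the component of $\xi$ orthogonal to the columns in $\bF$, and put $\hat\epsilon=Z^\top\xi_\perp$. Then $\hat\epsilon_{\bF}=0$ and
\begin{equation}
\|y-Z(\tilde w+v)\|^2-\|y-Z\tilde w\|^2=\|Zv\|^2-2\hat\epsilon^\top v . \label{eq:expand}
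\end{equation}
Gaussian tail bounds show that the following event is likely:
\begin{equation}
\max\big(\|Z^\top\xi\|_\infty,\ \|\hat\epsilon\|_\infty,\ \|\tilde w-\bar w\|_\infty\big)\le2\sqrt{\kappa\ln p} . \label{eq:sup}
\end{equation}
We set $\theta=\kappa^{-3/2}\sqrt{\ln p}/3$, and define
\[
\Gamma(\xi)=\sup\big\{2\hat\epsilon^\top v/\|Zv\|^2:\ v\ne0,\ \|\tilde w+v\|_0\le k\big\}.
\]
By (\ref{eq:expand}), $\tilde w$ solves (\ref{eq:L0}) if and only if $\Gamma\le1$. It is the unique solution if $\Gamma<1$.

\begin{lemma}\label{lem:min}
If $\Gamma\le1$, then $\min_{\bF}|\tilde w_j|\ge\|\hat\epsilon\|_\infty/\rho_+(K)$.
For each fixed $t>0$, it is likely that $\|\hat\epsilon\|_\infty\ge(1-t)\sqrt{2\rho_-(K)\ln p}$.
\end{lemma}
\begin{proof}
For $j\in\bF$ and $i\notin\bF$, let $v$ have the two entries $v_j=-\tilde w_j$ and $v_i=\hat\epsilon_i/\rho_+(K)$.
Then (\ref{eq:expand}) is nonnegative and is at most $\rho_+(K)\tilde w_j^2-\hat\epsilon_i^2/\rho_+(K)$. This proves the first claim.
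For distinct $i,i'\notin\bF$ we have $\rE(\hat\epsilon_i-\hat\epsilon_{i'})^2\ge2\rho_-(K)$.
Since $p-k\ge p/2$, the Sudakov--Fernique inequality gives $\rE\max_i\hat\epsilon_i\ge(1-o(1))\sqrt{2\rho_-(K)\ln p}$.
Gaussian concentration gives the second claim.
\end{proof}

\begin{lemma}\label{lem:margin}
If (\ref{eq:promise}) holds with $c$ small, then $\min_{\bF}|\bar w_j|\ge2\theta$, and with probability at least $1-2p^{-2c}$,
\begin{equation}
\min_{j\in\bF}|\tilde w_j|\ge\theta,\qquad \Gamma(\xi)\le1-\gamma/8 . \label{eq:margin}
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\sigma'\in[1+\gamma,4]$. A larger ratio of noise levels is a product of ratios in this interval,
and the conclusion at one level supplies the hypothesis for the next.

We first record how $\Gamma$ responds to a change of the noise. Suppose that $\min_\bF|\tilde w_j|\ge\theta$,
and let $v$ be feasible in $\Gamma(\xi)$ with $\hat\epsilon^\top v>0$.
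Then $v$ has an entry outside $\bF$, so $N=\{j\in\bF:\tilde w_j+v_j=0\}$ is nonempty, and $\|Zv\|\ge\theta\sqrt{|N|/\kappa}$.
Let $\xi'$ be another noise vector, whose least squares estimator on $\bF$ is $\tilde w+\zeta$.
The vector $v-\zeta_N$ is feasible in $\Gamma(\xi')$. Hence
\begin{equation}
\Gamma(\xi')\ge\frac{2(\xi'_\perp)^\top Zv}{\|Zv\|^2}\Big(1+\frac{\kappa\|\zeta_N\|}{\theta\sqrt{|N|}}\Big)^{-2} \label{eq:perturb}
\end{equation}
whenever the right side is positive.

Now let $\zeta\sim N(0,(\sigma'^2-1)A_{\bF\bF}^{-1})$ be independent of $\xi$ and supported on $\bF$.
The vector $\xi'=(\xi-\xi_\perp)+Z\zeta+\sigma'\xi_\perp$ has law $N(0,\sigma'^2I)$.
By Lemma~\ref{lem:min}, it is likely that $\Gamma(\xi')\le1$ forces $\min_\bF|\tilde w_j+\zeta_j|\ge3\theta$.
If $|\bar w_j|<2\theta$ for some $j\in\bF$, it is likely that this inequality fails, contrary to (\ref{eq:promise}). This proves the first claim.

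Let ${\cal A}=\{\xi:\min_\bF|\tilde w_j|\ge2\theta,\ \Gamma(\xi)\le1-\gamma/4\}$, and condition on some $\xi\notin{\cal A}$.
If $|\tilde w_j|<2\theta$ for some $j\in\bF$, then $|\tilde w_j+\zeta_j|<3\theta$ is likely.
Otherwise choose $v$ whose ratio exceeds $1-\gamma/4$.
The covariance of $\zeta$ is at most $15\kappa I$, so $\kappa\|\zeta_N\|\le\gamma\theta\sqrt{|N|}/5$ is likely. In that case (\ref{eq:perturb}) gives
\[
\Gamma(\xi')\ge(1+\gamma)(1-\gamma/4)(1+\gamma/5)^{-2}>1 .
\]
It follows that $\pi(\sigma')\le\Pr({\cal A})+p^{-c'}$, and so $\Pr({\cal A})\ge p^{-c}/2$.

Gaussian concentration gives $\Pr({\cal A})\Pr(\mathrm{dist}(\xi,{\cal A})\ge t)\le e^{-t^2/4}$. Take $t^2=12c\ln p$.
With probability at least $1-2p^{-2c}$, there is $\xi''\in{\cal A}$ with $\|\xi-\xi''\|<t$.
The two estimators on $\bF$ differ by at most $\sqrt\kappa\,t\le\theta$ in norm, which gives the first part of (\ref{eq:margin}).
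If the second part failed, (\ref{eq:perturb}) would give $\Gamma(\xi'')\ge(1-\gamma/8-C\sqrt c)(1+C\sqrt c)^{-2}>1-\gamma/4$, a contradiction.
\end{proof}

We measure the error of a set $F$ by
\[
d(F)=\sum_{j\in F\sd\bF}\omega_j,\qquad \omega_j=1+\tilde w_j^2/\ln p .
\]

\begin{lemma}\label{lem:growth}
Let $\Lambda$ be a sufficiently large constant multiple of $\ln p$. Under (\ref{eq:sup}) and (\ref{eq:margin}), every $F$ with $|F|\le K/2$ satisfies
\[
C^{-1}d(F)\ln p\le\Phi(F)-\Phi(\bF)\le C\,d(F)\ln p .
\]
\end{lemma}
\begin{proof}
The upper bound follows from (\ref{eq:expand}) with $v=-\tilde w_{\bF\setminus F}$.
For the lower bound, let $\tilde w+v$ be the least squares fit on $F$, and let $t=(|F|-k)_+$. We claim that
\begin{equation}
2\hat\epsilon^\top v\le(1-\gamma/16)\|Zv\|^2+C't\ln p \label{eq:over}
\end{equation}
for a constant $C'$. For $t=0$ this follows from (\ref{eq:margin}). Let $t>0$, and let $\beta>0$ be a small constant.
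If $|F\setminus\bF|\le t/\beta^2$, then $2\hat\epsilon^\top v\le2\|\hat\epsilon\|_\infty\sqrt t\,\|v\|/\beta$, which implies (\ref{eq:over}).
Otherwise let $u$ consist of the $t$ smallest entries, in absolute value, of $v$ on $F\setminus\bF$.
Then $\|u\|\le\beta\|v\|$ and $\|\tilde w+v-u\|_0\le k$. Therefore
\[
2\hat\epsilon^\top v\le(1-\gamma/8)(1+\kappa\beta)^2\|Zv\|^2+t\|\hat\epsilon\|_\infty^2+\kappa\beta^2\|Zv\|^2 ,
\]
which gives (\ref{eq:over}) for small $\beta$.
With $\Lambda=(C'+1)\ln p$ we obtain $\Phi(F)-\Phi(\bF)\ge\gamma\|v\|^2/(16\kappa)+t\ln p$.
To finish, use $\|v\|^2\ge\|\tilde w_{\bF\setminus F}\|^2\ge\theta^2|\bF\setminus F|$ and $|F\setminus\bF|\le|\bF\setminus F|+t$.
\end{proof}

Let $h(F)\in\R^p$ contain the least squares coefficients on $F$, and, outside $F$, the inner products of the columns of $Z$ with the residual.
In particular $h(\bF)=\tilde w+\hat\epsilon$.

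\begin{lemma}\label{lem:sweep}
Let $|F\cup I|\le K$ and $T\subset I$. Then $\sw_T(M(F)_{II})$ equals $M(F\sd T)_{II}$, up to changing the signs of the rows and columns in $F\cap T$.
Both $M(F)_{II}$ and its inverse have norm at most $C$. The map $\sw_T$ is $C$-Lipschitz within distance $1/C$ of $M(F)_{II}$. Finally,
\[
\RSS(F)-\RSS(F\sd T)=h(F)_T^\top\big(M(F)_{TT}\big)^{-1}h(F)_T,\qquad \|h(F\sd T)_I\|\le C\|h(F)_I\| .
\]
\end{lemma}
\begin{proof}
The matrix $M(F)_{II}$ is negative definite on $I\cap F$ and positive definite on $I\setminus F$, so it is invertible.
Sweeps on disjoint sets compose \cite{Good79}, and sweeping twice on a set changes the signs of its rows and columns. This gives the first claim.
The bound on $M(F)_{II}$ follows from its definition. Taking $T=I$ bounds its inverse, and the Lipschitz property follows.
If we sweep the Gram matrix of $(Z,y)$ on $F$, the last column is $(h(F),\RSS(F))$. A further sweep on $T$ gives the last two claims.
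\end{proof}

Fix $a\in(0,1]$ with $K\ge p^a$, and put
\[
\Theta=1+p/K,\qquad r=\lceil4/a\rceil,\qquad L=\lfloor p^{a/(50r)}\rfloor .
\]
A random set $R_0$ is {\em thin} if $\Pr(T\subset R_0)\le(p^{-a}/\Theta)^{|T|}$ whenever $|T|\le K$. No independence is required.
Let $M=M(\bF)$, which is deterministic. Let $G$ be the graph joining $i\ne j$ when $|M_{ij}|>L^{-3}$.
Let $W$ be $M$ with the diagonal and the edges of $G$ replaced by zero.

\begin{lemma}\label{lem:thin}
If $R_0$ is thin, it is likely that all of the following hold.
\begin{itemize}
\item[(i)] $|R_0|\le Kp^{-a/2}$, and $R_0$ is a union of blocks of size at most $r$ whose distances from one another in $G$ exceed $2r$.
\item[(ii)] For every set $J$ with $|J|\le K/4$ there is $R_J\subset R_0$ such that
\[
|R_J|\le C|J|/L,\qquad \|W_{R_0\setminus R_J,\,J}\|\le CL^{-1/2}.
\]
\item[(iii)] $\|W_{R_0R_0}\|\le CL^{-1/2}$.
\end{itemize}
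\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sweep}, submatrices of $M$ with at most $K/4$ rows and columns have norm at most $C$.
Hence $G$ has degrees at most $CL^6$, and the absolute row sums of $M-W$ are at most $CL^3$. Splitting the rows into groups gives
\begin{equation}
\|Wu\|^2\le C\Theta L^6\|u\|^2\quad\text{if }\|u\|_0\le K/4 . \label{eq:Wu}
\end{equation}

The size bound in (i) is Markov's inequality.
Join two indices when their distance in $G$ is at most $2r$, and let the blocks be the resulting components of $R_0$.
Each index is joined to at most $p^{a/4}$ others.
So $R_0$ contains a connected set of size $r+1$ with probability at most $r!\,p^{1+ar/4}p^{-a(r+1)}\le r!\,p^{-2}$.

The main step towards (ii) is to prove, simultaneously for all $u$ and $1\le s\le K/4$, that
\begin{equation}
\sum_{i\in R_0}\min\{(Wu)_i^2,1\}\le Cs/L\quad\text{if }\|u\|_0\le s\text{ and }\|u\|^2\le s . \label{eq:key}
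\end{equation}
Call $u$ a grid vector if $\|u\|_0\le K/4$ and its entries lie in $p^{-3}{\mathbb Z}\cap[-p^2,p^2]$.
For such $u\neq0$, and for a power of two $\tau\in[1/(2p),1]$, define
\[
{\cal K}(u,\tau)=\Big\{i:\ (Wu)_i^2+\sum_{j\in\supp(u)}W_{ij}^2\ge\tau^2\Big\},\qquad
t=\|u\|_0+\frac{\|u\|^2+\|u\|_0}{L^8\tau^2}.
\]
By (\ref{eq:Wu}), $|{\cal K}|\le C\Theta L^{14}t\le\Theta p^{a/2}t/e$.
For an integer $x\in[t,K]$, thinness and the bound $\binom{|{\cal K}|}{x}\le(e|{\cal K}|/x)^x$ give $\Pr(|{\cal K}\cap R_0|\ge x)\le p^{-ax/2}$.
Intersections larger than $K$ are excluded by (i). There are at most $(3p^6)^s$ grid vectors with $s$ nonzero entries.
A union bound therefore makes it likely that
\begin{equation}
|{\cal K}(u,\tau)\cap R_0|\le C\Big(\|u\|_0+\frac{\|u\|^2+\|u\|_0}{L^8\tau^2}\Big) \label{eq:count}
\end{equation}
for all these $u$ and $\tau$. The bound is trivial for $u=0$. The rest of the proof is deterministic in $R_0$.

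In (\ref{eq:key}), rounding $u$ towards zero onto the grid changes the sum by at most $2/p$, so assume that $u$ is a grid vector.
Summing (\ref{eq:count}) over the levels $\tau\le1/L$, the indices with $|(Wu)_i|\le1/L$ contribute at most $1/p+Cs(L^{-2}+L^{-8}\ln p)\le Cs/L$.

To count the other indices, form a random grid vector $u'$ as follows. Keep the entries with $u_j^2>L$, and call the other nonzero entries light.
Independently for each light entry, multiply it by $L$ with probability $1/L$, and otherwise set it to zero.
Then $\rE u'=u$, $\rE\|u'\|_0\le2s/L$ and $\|u'\|^2\le L^2s$.
Fix $i$ with $|(Wu)_i|>1/L$, and let $\mu_i=\sum_{j\text{ light}}W_{ij}^2$. We apply Chebyshev's inequality in two cases.
\begin{itemize}
\item If $\mu_i\le L^{-4}/16$, the variance of $(Wu')_i$ is at most $L^2\mu_i\le L^{-2}/16$. So $|(Wu')_i|\ge1/(2L)$ with probability at least $3/4$.
\item If $\mu_i>L^{-4}/16$, the sum of $W_{ij}^2$ over the retained light entries has mean $\mu_i/L$ and variance at most $L^{-7}\mu_i$.
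So it is at least $L^{-5}/32$ with probability at least $1-64/L\ge3/4$.
\end{itemize}
Choose $\tau$ with $L^{-5}/128\le\tau^2\le L^{-5}/32$. In both cases $i\in{\cal K}(u',\tau)$ with probability at least $3/4$.
Taking expectations in (\ref{eq:count}) shows that $R_0$ contains at most $Cs/L$ such indices. This proves (\ref{eq:key}).

Now let $|J|=s\ge1$, and let $z_i$ be row $i$ of $W$ restricted to $J$, written as a column.
By scaling, the sum in (\ref{eq:key}) is at most $C(s+\|u\|^2)/L$ for every $u$ supported on $J$.
Take $u\sim N(0,\Pi)$ with $\Pi\succeq0$ and $\tr\Pi=s$. Averaging gives
\[
\min_{x\in[0,1]^{R_0}}\sum_{i\in R_0}\big[x_iz_i^\top\Pi z_i+1-x_i\big]=\sum_{i\in R_0}\min\{z_i^\top\Pi z_i,1\}\le Cs/L .
\]
The expression is affine in each of $x$ and $\Pi$. By the minimax theorem, a single $x$ satisfies
\[
s\Big\|\sum_ix_iz_iz_i^\top\Big\|+\sum_i(1-x_i)\le Cs/L .
\]
Then $R_J=\{i:x_i<1/2\}$ satisfies (ii).

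For (iii), let $J_0=R_0$ and $J_{t+1}=J_t\cap R_{J_t}$. By symmetry of $W$, we have
$\|W_{J_tJ_t}\|\le\|W_{J_{t+1}J_{t+1}}\|+CL^{-1/2}$. The sizes shrink by a factor $C/L$, so $J_t$ is empty after a bounded number of steps.
\end{proof}

The next two lemmas are deterministic. They assume (\ref{eq:sup}) and the conclusions of Lemmas~\ref{lem:growth} and~\ref{lem:thin}.
They also assume that $S_0\sd\bF$ is the disjoint union of two sets $R$ and $B$ with
\begin{equation}
R\subset R_0,\qquad \|\tilde w_R\|_\infty\le5\sqrt{\kappa\ln p},\qquad b:=\sum_{j\in B}\omega_j\le k . \label{eq:start}
\end{equation}

\begin{lemma}\label{lem:move}
There are constants $C_1$ and $m$ with the following property. Let $D$ be admissible with $\Psi(D)\le2p$.
Put $S=S_0\sd D$ and $\Delta=\Phi(S)-\Phi(\bF)$, and suppose that $C_1b<d(S)\le K/8$.
Then some set $D'$ listed by Repair satisfies
\[
\frac{(\Psi(D')-\Psi(D))_+}{g(D')}\le\frac{\Psi(D)}{\ell\Delta}.
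\]
\end{lemma}
\begin{proof}
Write $d=d(S)$. We use a small constant $\eta$ and a large integer $r_1$, on which the constants $C$ do not depend.
Intersect the blocks of Lemma~\ref{lem:thin} with $R$.
For a block $Q$, let $N(Q)$ and $V(Q)$ be the sets of indices within $G$-distance $1$ and $r$ of $Q$. The sets $V(Q)$ are disjoint.
Let $J=(B\cup D)\setminus R$ and $I=R\cup J$. Since $J\subset B\cup(S\sd\bF)$, we have $|J|\le b+d\le K/4$ and $|\bF\cup I|\le K/2$.

\medskip\noindent{\em Step 1: the structure of $\tM$.}
Let $R_1$ be the union of the blocks $Q$ with $Q\cap R_J=\emptyset$ and $N(Q)\cap B=\emptyset$.
The set $Y=B\cup(R\setminus R_1)$ has size at most $C(b+d/L)$.
Obtain $M^0$ from $M_{II}$ by setting the entries $(i,j)$ and $(j,i)$ to zero whenever $i\in Q\subset R_1$ and $j\notin N(Q)$.
These are entries of $W$. Lemma~\ref{lem:thin}(ii), (iii) and the block rule give $\|M_{II}-M^0\|\le CL^{-1/2}$.

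Let $H_1=\sw_{R_1}(M^0)$ and $H_2=\sw_Y(H_1)$.
By Lemma~\ref{lem:sweep}, $H_2$ is within $CL^{-1/2}$ of $\tM_{II}$, up to signs of rows and columns.
The matrix $H_1$ differs from $M^0$ only inside the squares $N(Q)\times N(Q)$, and its rows in $Q\subset R_1$ are supported in $N(Q)$.
These rows vanish on $Y$, so the second sweep leaves them unchanged. Consequently:
\begin{itemize}
\item[(a)] The part of $\tM_{R_1,I}$ outside the rectangles $Q\times N(Q)$ has norm at most $CL^{-1/2}$.
\end{itemize}
The matrix $H_2-H_1$ has rank at most $3|Y|$ and bounded norm, so its squared Frobenius norm is at most $C|Y|$.
Let $J'$ index its rows that contain an entry larger than $\eta/2$ in absolute value. Then $|J'|\le C|Y|/\eta^2$, and:
\begin{itemize}
\item[(b)] If $i\in I\setminus J'$, $j\in I\setminus\{i\}$ and $|\tM_{ij}|>\eta$, then either $ij$ is an edge of $G$, or $i$ and $j$ lie in the same $N(Q)$.
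\end{itemize}

\noindent{\em Step 2: a target and a decomposition.}
Let $D^*$ be the union of the blocks $Q\subset R_1$ with $V(Q)\cap J'=\emptyset$ and $|V(Q)\cap J|\le r_1$. Put $S^*=S_0\sd D^*$.
Since $S^*\sd\bF=B\cup(R\setminus D^*)$, and $\omega_j\le C$ on $R$,
\begin{equation}
d(S^*)\le C\eta^{-2}(b+d/L)+C(b+d)/r_1 . \label{eq:target}
\end{equation}
Divide $D$ into {\em pieces}, the connected components of the relation $|\tM_{ij}|>\eta$. By admissibility, each has at most $r$ elements.
A piece that meets $N(Q)$, where $Q\subset D^*$, lies in $V(Q)$.
Indeed, by (b), each of the at most $r-1$ steps of a path from $N(Q)$ increases the $G$-distance to $Q$ by at most one.

Merge each block $Q\subset D^*$ with the pieces that meet $N(Q)$, and leave the other pieces alone.
This partitions $D\cup D^*$ into {\em parts} of size at most $r_2=r+r_1$.
Consider the entries of $\tM$ that join different parts. Inside $D$, each is either an entry of $\tW_{DD}$ or a link of size at most $\eta$,
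and there are at most $r$ links in a row. The condition $\Psi(D)\le2p$ gives $\|\tW_{DD}\|\le\ln(2p+2)/\ell\le\eta$.
The rows and columns in $D^*\setminus D$ are controlled by (a).
Thus, on $D\cup D^*$, the matrix $\tM$ is within $C\eta$ of a matrix that is block diagonal over the parts.
Sweeping on $D$ and using Lemma~\ref{lem:sweep}, the same holds for $M(S)$.

\medskip\noindent{\em Step 3: balancing the model size.}
Give each part $U$ the number $|S^*\cap U|-|S\cap U|\in[-r_2,r_2]$.
Add dummy numbers, all equal to $1$ or all equal to $-1$, until the total is zero. Split the family into minimal subfamilies with sum zero.
A minimal subfamily has at most $2r_2$ members, because it can be ordered so that its partial sums lie in $(-r_2,r_2]$, and these sums are distinct.
After removing the dummies, we obtain groups $U_1,U_2,\ldots$, each a union of parts and of size at most $m=2r_2^2$.
Their size changes are all nonnegative or all nonpositive. Define
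\[
T_t=D^*\cap U_t,\qquad D_t=(D\setminus U_t)\cup T_t .
\]
By (a), a block $Q\subset T_t$ has no link to $D_t\setminus Q$. Hence $D_t$ is admissible, and $|D_t\sd D|\le m$.

\medskip\noindent{\em Step 4: the total gain.}
Let $E=D\sd D^*$, $H=M(S)_{EE}$ and $h=h(S)_E$. Let $H'$ be the block diagonal part of $H$ over the groups.
By Step 2 and Lemma~\ref{lem:sweep}, $\|H^{-1}-H'^{-1}\|\le C\eta$.
The move from $S$ to $S^*$ lowers $\RSS$ by $h^\top H^{-1}h$. The corresponding reductions for the moves $D_t$ sum to $h^\top H'^{-1}h$.
Applying Lemma~\ref{lem:sweep} at $\bF$, on the index set $(S\sd\bF)\cup(S^*\sd\bF)$, gives $\|h\|^2\le C(d+d(S^*))\ln p$.
The size penalty is convex and the size changes have a common sign.
So the increments of the penalty under the separate moves sum to at most its increment from $S$ to $S^*$. With Lemma~\ref{lem:growth}, this yields
\[
\sum_tg(D_t)\ge\Delta-C\big(d(S^*)+\eta d\big)\ln p .
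\]
Recall that $\Delta\ge C^{-1}d\ln p$. Choose $\eta$ small, and then $r_1$ and $C_1$ large. By (\ref{eq:target}), the sum is at least $\Delta/2$.
There are at most $p$ groups, and $\Delta\ge4$ because $d\ge1$. Therefore the gains of the listed sets $D_t$ sum to at least $\Delta/4$.

\medskip\noindent{\em Step 5: the total increase of the potential.}
Let $O_t$ be $\tW_{T_t,D}$ with the columns in $U_t$ set to zero.
By (a) and the block rule, the matrix obtained by stacking the $O_t$ has norm at most $CL^{-1/2}$.
On the union of $D$ and a disjoint copy of $T_t$, define
\[
P=\begin{pmatrix}\tW_{DD}&0\\0&0\end{pmatrix},\qquad
{\cal E}=\begin{pmatrix}0&O_t^\top\\O_t&\tW_{T_tT_t}\end{pmatrix}.
\]
Then $\tW_{D_tD_t}$ is a principal submatrix of $P+{\cal E}$.
Passing to a principal submatrix cannot increase the trace of the nonnegative convex function $\cosh(\ell x)-1$.
Moreover $\ell\|{\cal E}\|\le1$, and $\tr(e^{\pm\ell P}{\cal E})=0$ because $\tW$ has zero diagonal.
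The Golden--Thompson inequality, together with $e^x\le1+x+x^2$ for $|x|\le1$, gives
\[
\Psi(D_t)-\Psi(D)\le\ell^2\,\tr\big(\cosh(\ell P){\cal E}^2\big)
=\ell^2\Big[\tr\big(\cosh(\ell\tW_{DD})O_t^\top O_t\big)+\|O_t\|_F^2+\|\tW_{T_tT_t}\|_F^2\Big].
\]
The entries of $\tW$ are at most $\ell^{-2}$ in absolute value, and $\Psi(D)\ge p$. Summing over $t$,
\[
\sum_t(\Psi(D_t)-\Psi(D))_+\le\ell^2(C/L+m\ell^{-4})\Psi(D)\le\Psi(D)/(4\ell).
\]
Comparing this with Step 4 proves the lemma.
\end{proof}

\begin{lemma}\label{lem:repair}
There is a constant $C_2\ge1$ such that $d(\mathrm{Repair}(S_0))\le C_2b$.
\end{lemma}
\begin{proof}
We have $d(S_0)\le k+C|R_0|$. Each move decreases $\Phi$ and changes at most $m$ indices.
By induction and Lemma~\ref{lem:growth}, every visited set $S$ satisfies $d(S)\le C\,d(S_0)\le K/8$.
If some visited set has $d(S)\le C_1b$, the same lemma shows that the output has error at most $C_2b$.

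Suppose that this never happens. Let $\Delta_t$ and $\Psi_t$ be the values of $\Delta$ and $\Psi$ after $t$ moves.
Then $1\le\Delta_t\le\Delta_0\le Cp\ln p<p^2$. As long as $\Psi_t\le2p$, Lemma~\ref{lem:move} shows that a move is available, and the chosen move satisfies
\[
\ln\frac{\Psi_{t+1}}{\Psi_t}\le\frac{\Delta_t-\Delta_{t+1}}{\ell\Delta_t}\le\frac1\ell\ln\frac{\Delta_t}{\Delta_{t+1}} .
\]
Since $\Psi_0=p$, we get $\Psi_{t+1}\le p\exp(2\ln p/\ell)\le2p$.
So the search makes $p^3$ moves, each with gain at least $1/p$. This contradicts $\Delta_0<p^2$.
\end{proof}

The last lemma is a weighted form of the standard sparsity bound for Lasso; compare \cite{BC13}.

\begin{lemma}\label{lem:lasso}
Let $\lambda$ be a fixed positive multiple of $\sqrt{\ln p}$, and put $k_1=3k+K/\sqrt{\ln p}$.
Let ${\cal G}$ be the symmetric set of noise vectors that satisfy (\ref{eq:sup}) and have at most $K/\ln p$ indices with $|Z_i^\top\xi|>\lambda/2$.
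If $\xi\in{\cal G}$ and $|S|\le2k$, then (\ref{eq:lasso}) has a unique solution, and
\[
|\supp(\hat w(S))\cup\bF|\le K/4,\qquad \|\hat w(S)-\bar w\|\le C\lambda\sqrt{k_1},\qquad
\|\hat w(S)-\hat w(\bF)\|\le\kappa\lambda\sqrt{|S\sd\bF|}.
\]
\end{lemma}
\begin{proof}
Let $\bar w+v$ be a solution. Let $J$ consist of $S$, $\bF$ and the exceptional indices in the definition of ${\cal G}$.
Then $|J|\le k_1$ and $\|Z_J^\top\xi\|\le\lambda\sqrt{k_1}$. The optimality conditions give
\[
\|Zv\|^2+\tfrac12\lambda\|v_{J^c}\|_1\le2\l�ambda\sqrt{k_1}\,\|v\| ,
\]
and hence $\|v\|_1\le5\sqrt{k_1}\|v\|$.
Sorting the entries of $v$ by magnitude into groups of size $K$ gives $\|v\|\le C(\|Zv\|+\|v\|_1/\sqrt K)$.
Since $k_1/K$ is small, we obtain $\|v\|\le C\|Zv\|\le C\lambda\sqrt{k_1}$.
Each active index $i\notin J$ has $|Z_i^\top Zv|\ge\lambda/2$.
If there are $t$ of them, then $\min(t,K)\lambda^2/4\le\kappa\|Zv\|^2$, so $t\le Ck_1$.
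This proves the first two bounds. Uniqueness follows from sparsity, because all solutions have the same fitted value.

Finally, let $u=\hat w(S)-\hat w(\bF)$ and subtract the two optimality conditions.
Monotonicity of the subgradients outside $S\sd\bF$ gives $\kappa^{-1}\|u\|^2\le\|Zu\|^2\le\lambda\|u_{S\sd\bF}\|_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $a=1/(150\kappa^4)$. Let $\lambda=\beta\sqrt{\ln p}$, where the constant $\beta$ is chosen below.
The expected number of indices with $|Z_i^\top\xi|>\lambda/2$ is at most $2p^{1-\beta^2/(8\kappa)}$.
Hence ${\cal G}$ is likely if $c\le\beta^2/(16\kappa)$.

The vector $\hat w(\bF)-\bar w$ minimizes $\frac12\|\xi-Zv\|^2+\lambda\|v_{\bF^c}\|_1$, so it is an odd function of $\xi\in{\cal G}$.
Its image under $Z$ is $1$-Lipschitz in $\xi$ by convexity. By Lemma~\ref{lem:lasso}, the vector itself is $\sqrt\kappa$-Lipschitz on ${\cal G}$.
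Extend it to $\R^n$ by Kirszbraun's theorem and take the odd part.
This gives a $\sqrt\kappa$-Lipschitz extension $f$ with $\rE f(\xi)=0$.
In particular, $\|f\|_\infty\le2\sqrt{\kappa\ln p}$ is likely.
Let $R_0=\{j:|f_j|\ge\theta/2\}$. Gaussian concentration, applied to each signed sum of $\{f_j:j\in T\}$, gives
\[
\Pr(T\subset R_0)\le2^{|T|}e^{-|T|\theta^2/(8\kappa)}=\big(2p^{-1/(72\kappa^4)}\big)^{|T|}.
\]
Since $\Theta\le2p^c$, the set $R_0$ is thin when $c\le a$.
For small $c$, these likely events and the conclusions of Lemmas~\ref{lem:margin} and~\ref{lem:thin}
hold together with probability at least $1-p^{-c}$. We work on their intersection.
By (\ref{eq:margin}), $\tilde w$ is the unique solution of (\ref{eq:L0}).

Consider a stage that starts with $|S\sd\bF|\le k$. Put $u=\hat w(S)-\hat w(\bF)$, so that $\hat w(S)=\bar w+f+u$.
Since $\min_\bF|\bar w_j|\ge2\theta$, every $j\in S_0\sd\bF$ has $|f_j+u_j|\ge\theta$.
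Put $j$ in $B$ if $|u_j|\ge\theta/2$, and in $R$ otherwise. Then $R\subset R_0$.
For $j\in\bF\setminus S_0$ we have $|\tilde w_j|\le\theta+|u_j|+4\sqrt{\kappa\ln p}$.
Therefore $\|\tilde w_R\|_\infty\le5\sqrt{\kappa\ln p}$, and Lemma~\ref{lem:lasso} gives
\[
b\le C\|u\|^2/\ln p\le C\beta^2|S\sd\bF| .
\]
Neither $C$ nor $C_2$ depends on $\beta$. Choose $\beta$ so that $C\beta^2\le1/(2C_2)$.
Then (\ref{eq:start}) holds, and by Lemma~\ref{lem:repair} the stage at least halves $|S\sd\bF|$.
This quantity starts at $k$, so it is zero after $\lfloor\log_2k\rfloor+1$ stages.

\subsection{Proof of Theorem~\ref{thm:rip}}

Here $\varepsilon=\vartheta/20$ and $\delta=\varepsilon^2/10$. Take $a=\vartheta/2$ and $R_0=\{i:|\hat\epsilon_i|\ge(1-4\varepsilon)\nu\}$.
For $|T|\le K$, tail bounds for signed sums give
\[
\Pr(T\subset R_0)\le\big(2p^{-(1-4\varepsilon)^2/(1+\delta)}\big)^{|T|}\le\big(2p^{-1+9\varepsilon}\big)^{|T|}.
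\]
Since $\Theta\le2p^{1-\vartheta}$, the set $R_0$ is thin.
Let ${\cal G}'$ be the symmetric set of noise vectors with $\|\hat\epsilon\|_\infty\le2\nu$ and $|R_0|\le K/16$. It is likely.

In terms of $v=w-\tilde w$, iteration (\ref{eq:firm}) is
\[
{\cal T}(v)=\psi(\tilde w+\hat\epsilon+z)-\tilde w,\qquad z=(I-A)v .
\]
Let ${\cal T}^\circ$ be the same map with $\psi$ replaced by the identity on $\bF$. It depends on the data only through $\hat\epsilon$.
Put ${\cal V}=\{v:\|v\|_0\le K/4,\ \|v\|\le2\nu\sqrt K\}$.
RIP gives $\|((I-A)u)_J\|\le\delta\|u\|$ whenever $\|u\|_0$ and $|J|$ are at most $K/2$.
So for $v\in{\cal V}$, at most $4\delta^2K/\varepsilon^2\le K/8$ indices have $|z_j|\ge\varepsilon\nu$.
The outputs of both maps are supported on these indices and $\bF\cup R_0$, and on ${\cal G}'$ their entries are bounded by $3\nu+|z_j|$.
Hence, on ${\cal G}'$, both maps send the closed set ${\cal V}$ into itself.
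Since $\psi$ is $(1/\varepsilon)$-Lipschitz, both are contractions on ${\cal V}$ with factor $\delta/\varepsilon\le1/200$.

Let $v^\circ(\xi)$ be the fixed point of ${\cal T}^\circ$ in ${\cal V}$. It is odd in $\xi$. For $\xi,\xi'\in{\cal G}'$,
\[
\|v^\circ(\xi)-v^\circ(\xi')\|\le\varepsilon^{-1}\big(\sqrt{1+\delta}\,\|\xi-\xi'\|+\delta\|v^\circ(\xi)-v^\circ(\xi')\|\big),
\]
so $v^\circ$ is $(2/\varepsilon)$-Lipschitz. Each entry of $z^\circ=(I-A)v^\circ$ is therefore odd and $(\varepsilon/5)$-Lipschitz on ${\cal G}'$.
Odd extension and Gaussian concentration, as in the previous proof, make $\|z^\circ\|_\infty\le\varepsilon\nu/2$ likely.

Work on these likely events, (\ref{eq:sup}), and the conclusions of Lemmas~\ref{lem:min} (with $t=\varepsilon/2$), \ref{lem:margin} and~\ref{lem:thin}.
Their intersection has probability at least $1-p^{-c}$ for small $c$, and on it $\tilde w$ is the unique solution of (\ref{eq:L0}).
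Lemma~\ref{lem:min} gives $\min_\bF|\tilde w_j|\ge(1-\varepsilon)\nu$. Thus $v^\circ$ is also the fixed point of ${\cal T}$.

With $\lambda=4\nu$, the event (\ref{eq:sup}) implies $\xi\in{\cal G}$. So Lemma~\ref{lem:lasso} gives $\hat w(\emptyset)-\tilde w\in{\cal V}$.
By contraction, $\|z\|_\infty<\varepsilon\nu$ in the last iteration. Its output has support $S_0$ with
\[
\bF\subset S_0\subset\bF\cup R_0 .
\]
Then (\ref{eq:start}) holds with $B=\emptyset$, and Lemma~\ref{lem:repair} gives $\mathrm{Repair}(S_0)=\bF$.

\section{Discussion}

Multi-stage convex relaxation was known to match subset selection in the order of the required signal strength.
With a repair step, it matches the recovery threshold of each individual design and coefficient vector.
Under our design conditions, subset selection is therefore hard only at noise levels where it is close to failing statistically, or has already failed.

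The results are asymptotic. The exponent of the running time grows with $\kappa$, $1/\gamma$ and $1/\vartheta$,
so the procedure is not meant for practical use in its present form.
The benchmark is subset selection, and we do not claim optimality among estimators that use further information, such as the values of the coefficients.
Finally, the theorems leave open the case in which the sparse condition number is large and $K$ is a small power of $p$.
A gap between efficient methods and subset selection may exist there.

\end{document}
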